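\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{\bf Concave regression under shape misspecification: Minimax rates for the best concave approximation of a production function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a production function is not concave, shape constrained least squares aims at its best increasing and concave approximation. We determine the minimax rate for this target, up to logarithmic factors, for $d\ge5$ inputs on a cube and approximations with bounded marginal products. Suppose that the regression function has H\"older smoothness $\beta\in(0,2]$ and that the unknown input density is bounded away from zero and has smoothness $s\in[0,2]$. The rate in squared error is then
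\[
n^{-(2+\beta)/(2\beta+d)}+n^{-(2+s)/(2s+d-1)} .
\]
A weighted least squares estimator tuned to $\beta$ and $s$ attains it. For $\beta=2$ and a merely continuous density, the usual rate $n^{-4/(d+4)}$ survives with five or six inputs. From seven inputs on it is replaced by $n^{-2/(d-1)}$, a barrier that remains when the regression function is a known quadratic. We also show that, for every $d\ge2$, a fixed weighted integral of the marginal product of the approximation cannot be estimated at the root-$n$ rate uniformly over smooth regression functions.
\end{abstract}

\section{Introduction}

Monotonicity and concavity are imposed on production functions because economic theory suggests them. Few analysts expect them to hold exactly, since increasing returns over any range of inputs violate concavity. A constrained least squares fit is then an estimate of the best increasing and concave predictor of output. This paper asks how accurately that predictor can be estimated.

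Concave least squares goes back to Hildreth (1954). Its multivariate form was developed by Kuosmanen (2008), Seijo and Sen (2011) and Lim and Glynn (2012). When the shape is correct and slopes are bounded, the minimax squared error is of order $n^{-4/(d+4)}$; see Bal\'azs et al.\ (2015) and Han and Wellner (2016). For $d\ge5$, least squares has the larger worst-case risk $n^{-2/d}$ (Kur et al., 2024; Wang, 2026). Kur and Putterman (2022) give a polynomial-time estimator that is optimal up to logarithms.

Yagi et al.\ (2016) introduced Shape Constrained Kernel-weighted Least Squares (SCKLS), which projects a local linear fit onto the increasing and concave functions. They proved the rate $n^{-4/(d+4)}\log n$ for a twice differentiable regression function of the correct shape and a continuous input density. For an incorrect shape, they and Lim and Glynn (2012) give consistency without a rate. Rates under misspecification are known for one input (Guntuboyina and Sen, 2015; Bellec, 2018). For several inputs, the best general bounds that we know follow from the entropy results of Rakhlin et al.\ (2017) for bounded outputs. They show that misspecification costs at most a logarithm when $d\le4$, and they give $n^{-2/d}$ when $d\ge5$. They leave open whether smoothing restores the faster rate. Barber and Samworth (2021) found that misspecification slows log-concave density estimation, in examples driven by heavy tails.

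We settle the question for $d\ge5$, up to logarithms, with bounded marginal products and inputs on a cube. The rate is a sum of two terms of the same form. One is due to the regression function and involves the dimension $d$. The other is due to the input density and involves the dimension $d-1$. The density matters because it decides how the unavoidable approximation error is spread. With a continuous density and $d\ge7$, no estimator can carry the rate of Yagi et al.\ uniformly over to the misspecified model. We find exactly how much smoothness of the density removes this obstacle. We also show that misspecification has a cost with two inputs, the case of capital and labor, once the target is a scalar summary.

Several ingredients have precedents. Solutions of variational problems with a convexity constraint are known to be affine along segments where the constraint is active (Rochet and Chon\'e, 1998; Lachand-Robert and Peletier, 2001). Our upper bound makes this property quantitative. It uses an elementary form of integration along faces (compare Caravenna and Daneri, 2010), a minimum distance step in the manner of Yatracos (1985), and a residual correction of the twicing type (Newey et al., 2004). Exponents of the form $(2+\beta)/(2\beta+d)$ also arise in density estimation under weak norms (Liang, 2021). Our lower bounds use the moment matching of Lepski et al.\ (1999) and Juditsky and Nemirovski (2002), and a smooth version of the flattened quadratic that Kur et al.\ (2024) used against least squares.

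Section~\ref{sec:model} sets out the model and the estimator. Section~\ref{sec:theory} states the minimax rates, Section~\ref{sec:average} treats a scalar summary, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Model Framework and Methodology}\label{sec:model}

\subsection{Model}

We observe independent and identically distributed pairs $(X_j,y_j)$ with
\[
y_j=g_0(X_j)+\epsilon_j,\qquad E(\epsilon_j\mid X_j)=0 .
\]
The input $X_j$ has density $p$ on $S=[0,1]^d$. Fix $L\in[1,\infty)$. Let $G$ be the class of concave $g:\R^d\to\R$ whose marginal products lie in $[0,L]$, that is, $0\le g(x+te_k)-g(x)\le Lt$ for all $x$, all coordinates $k$ and all $t>0$. We do not assume that $g_0\in G$. The target is
\begin{equation}\label{eq:target}
g^*\in\argmin_{g\in G}\mathcal L(g),\qquad \mathcal L(g)=E\{y_j-g(X_j)\}^2 .
\end{equation}
A minimizer exists by the Arzel\`a--Ascoli theorem, and it is unique on $S$. It is the projection of $g_0$ onto $G$ in $L^2(p)$.\footnote{Yagi et al.\ (2016, Theorem 4) state the limit of SCKLS as a projection weighted by the distribution of the evaluation points. This is the weighting in (\ref{eq:target}) when those points are distributed like the inputs. Their proof replaces the leading entry of the local design matrix by one. That entry is a kernel estimate of $p$, so $p$ enters the SCKLS weights even on a uniform grid.} Since $G$ is convex,
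\begin{equation}\label{eq:excess}
\int_S(g-g^*)^2p\le\mathcal L(g)-\mathcal L(g^*),\qquad g\in G .
\end{equation}
Our lower bounds also cover the case $L=\infty$. By this we mean the cone of all square integrable, increasing and concave functions on the interior of $S$.

For $0<\beta\le1$, the H\"older ball $\mathcal H(\beta)$ consists of the functions on $S$ with $|f|\le M$ and $|f(x)-f(x')|\le M|x-x'|^\beta$. For $1<\beta\le2$ we require $|f|\le M$, $|\nabla f|\le M$ and $|\nabla f(x)-\nabla f(x')|\le M|x-x'|^{\beta-1}$. The ball $\mathcal H(0)$ consists of the continuous functions bounded by $M$. Throughout, $M$ is fixed and exceeds a sufficiently large constant depending on $d$. Let $\mathcal P(s)$ be the set of densities in $\mathcal H(s)$ with values in $[1/2,2]$.

\subsection{Weighted least squares with separately smoothed weights}

SCKLS uses one bandwidth both for the local fit and for the weight that each location receives. We smooth the two separately. To describe the estimator we write the sample size as $2n$, which affects only constants.

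For $\tau\in\{1,\frac12,\frac14,\ldots\}$, partition $S$ into dyadic cubes of side $\tau$. For such a cube $D$, let $x_D$ be its center and let $kD$ be the closed concentric cube of side $k\tau$. Write $[t]_2$ for the largest of these side lengths not exceeding $t$. Let $\Pi_b$ be the orthogonal projection in $L^2(S)$ onto the functions that are polynomials of degree at most two on each cube of side $b$. Its kernel $K_b(x,x')$ is bounded by a constant times $b^{-d}$, and it vanishes unless $x$ and $x'$ lie in the same cube.

\paragraph{Step 1: the local linear fit.}
Set $h=[(\log n/n)^{1/(2\beta+d)}]_2$. On each cube of side $h$, let $\tilde g$ be the affine least squares fit to the first half of the sample, or zero if that fit is not unique. All sums over $j$ below use the second half.

\paragraph{Step 2: the weights.}
Put $\hat p_b(x)=n^{-1}\sum_jK_b(x,X_j)$. The \emph{plain weights} are
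\[
\hat p=\max(\hat p_b,1/4),\qquad b=\big[\min\{h,(\log n/n)^{1/(2s+d-1)}\}\big]_2 .
\]
They suffice when $s>1/2$ and $\beta\ge1/2$. The general construction needs a definition.

A concave function $v$ on $3D$ is \emph{ruled on $D$} if every point of $D$ is joined to the boundary of $3D$ by a segment on which $v$ is affine. For $D$ of side $\tau$, let $V_D$ be the class of such functions that are bounded by $1$ and $(1/\tau)$-Lipschitz on $3D$. Let $\gamma_D$ be $\tilde g-\tilde g(x_D)$ divided by its supremum norm on $D$, with $0/0=0$. Define
\begin{align*}
\mathcal F_D&=\big\{vw\mathbf 1_D: v\in V_D,\ w\in V_D\cup\{\gamma_D\}\big\},\\
\kappa(\tau,b)&=(b/\tau)^2\big\{b^s+(n\tau b^{d-1})^{-1/2}\log n\big\},\\
\tau_1&=\big[\min\{h,(\log n/n)^{1/(2s+d)}\}\big]_2,\\
b_\tau&=\big[\min\{\tau,h,(\log n/(n\tau))^{1/(2s+d-1)}\}\big]_2 .
\end{align*}
The \emph{calibrated weights} $\hat p$ minimize over $q\in\mathcal P(s)$, to within an additive error of one,
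\begin{equation}\label{eq:calib}
\max_{\tau_1\le\tau\le1}\ \max_{D\text{ of side }\tau}\ \sup_{f\in\mathcal F_D}\ \frac{\big|\int(q-\hat p_{b_\tau})f\big|}{\tau^d\kappa(\tau,b_\tau)} .
\end{equation}
A measurable choice can be made from a countable dense subset of $\mathcal P(s)$.

\paragraph{Step 3: the constrained fit.}
Let $\hat\Gamma(x)=n^{-1}\sum_j\{y_j-\tilde g(X_j)\}K_h(x,X_j)$. Let $\bar g$ be $\tilde g+\hat\Gamma/\hat p$, truncated to $[-2M,2M]$. The estimator is
\[
\hat g\in\argmin_{g\in G}\int_S(\bar g-g)^2\,\hat p .
\]

\section{Theoretical Properties under Misspecification}\label{sec:theory}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $g_0\in\mathcal H(\beta)$, where $0<\beta\le2$.
\item $p\in\mathcal P(s)$, where $0\le s\le2$.
\item $E(e^{t\epsilon_j}\mid X_j)\le e^{t^2/2}$ for all real $t$.
\end{enumerate}
\end{assumption}

Part (i) places no restriction on the shape of $g_0$. With $s=0$, part (ii) asks only for a continuous density between two positive bounds. Part (iii) allows heteroscedastic noise. The choice $(\beta,s)=(2,0)$ corresponds to the smoothness conditions of Yagi et al.\ (2016).

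Define the minimax risk and the rate
\[
R_n(\beta,s)=\inf_{\check g}\sup E\int_S(\check g-g^*)^2,\qquad
r_n=n^{-\frac{2+\beta}{2\beta+d}}+n^{-\frac{2+s}{2s+d-1}} .
\]
The infimum is over all estimators, and the supremum is over all models satisfying Assumption~\ref{ass}. Constants $c,C>0$ depend only on $d,\beta,s,M$ and $L$. All statements are for sufficiently large $n$.

\begin{theorem}\label{thm:main}
Let $d\ge5$, $L<\infty$, $0<\beta\le2$ and $0\le s\le2$. Then
\[
c\,r_n(\log n)^{-2}\le R_n(\beta,s)\le C\,r_n(\log n)^2 .
\]
\end{theorem}

Each half holds in a stronger form.

\begin{theorem}\label{thm:upper}
Let $d\ge5$ and $L<\infty$, and suppose that Assumption~\ref{ass} holds. With calibrated weights,
\[
E\{\mathcal L(\hat g)-\mathcal L(g^*)\}\le C\,r_n(\log n)^2 .
\]
If $s>1/2$ and $\beta\ge1/2$, the same bound holds with plain weights.
\end{theorem}

\begin{theorem}\label{thm:lower}
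Let $d\ge2$ and $1\le L\le\infty$, and let the errors be standard normal and independent of the inputs.
\begin{enumerate}
\item \textbf{(A known density)} Let $p=1$ and $0<\beta\le2$. The minimax risk over $g_0\in\mathcal H(\beta)$ is at least $c\,n^{-(2+\beta)/(2\beta+d)}(\log n)^{-2}$.
\item \textbf{(A known regression function)} Let $0\le s<2$ and
\begin{equation}\label{eq:quad}
g_0(x)=x_1^2+\sum_{k=2}^d(x_k-x_k^2/2).
\end{equation}
The minimax risk over $p\in\mathcal P(s)$ is at least $c\,n^{-(2+s)/(2s+d-1)}(\log n)^{-2}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from these two theorems and (\ref{eq:excess}), since the first term of $r_n$ dominates when $s=2$. Comparing the two exponents at $\beta=2$ gives the following.

\begin{corollary}
Let $d\ge5$, $L<\infty$ and $\beta=2$. The rate $n^{-4/(d+4)}$ is attainable under misspecification, uniformly and up to logarithms, if and only if
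\[
s\ge\frac{2(d-6)}{d-4}.
\]
For continuous densities this means $d\le6$. For Lipschitz densities it means $d\le8$.
\end{corollary}

Table~\ref{tab} lists some exponents. The function (\ref{eq:quad}) is increasing, with a rising marginal product in one input and falling marginal products in the others. Further smoothness of $g_0$ therefore cannot remove the second term of $r_n$.

\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the squared error when $\beta=2$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Number of inputs&5&6&7&8&9\\
\midrule
Correct shape&$4/9$&$2/5$&$4/11$&$1/3$&$4/13$\\
Misspecified, Lipschitz density&$4/9$&$2/5$&$4/11$&$1/3$&$3/10$\\
Misspecified, continuous density&$4/9$&$2/5$&$1/3$&$2/7$&$1/4$\\
General entropy bound&$2/5$&$1/3$&$2/7$&$1/4$&$2/9$\\
\bottomrule
\end{tabular}
\end{table}

When $\beta=2$, the plain weights use a polynomially smaller bandwidth than the local linear fit. Yagi et al.\ expected shape constraints to favor smaller bandwidths because the constraints reduce variance. Here that reduction takes a definite form. Where the fit misses $g_0$, it is affine along segments, and noise in the weights is averaged along them.

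\section{Shape Misspecification and Scalar Summaries}\label{sec:average}

Applied work usually reports a few summaries of a fitted function. Let $\varphi(t)=t^2-t+1/6$, which is orthogonal to affine functions on $[0,1]$, and consider
\[
T(g)=\int_S\varphi(x_1)g(x)\,dx=\frac16\int_Sx_1(1-x_1)(2x_1-1)\frac{\partial g}{\partial x_1}(x)\,dx .
\]
This compares the marginal product of the first input at high and low levels of that input. If $p=1$ and the shape is correct, the sample mean of $y_j\varphi(X_{j1})$ estimates $T(g^*)$ with mean squared error $O(1/n)$. This accuracy is lost once the shape may fail.

\begin{theorem}\label{thm:avg}
Let $d\ge2$, $1\le L\le\infty$ and $p=1$, with independent standard normal errors. Then
\[
\inf_{\check T}\sup_{g_0\in\mathcal H(2)}E\{\check T-T(g^*)\}^2\ge c\,n^{-4/(d+3)}(\log n)^{-4}.
\]
\end{theorem}

With two inputs the bound is $n^{-4/5}$ up to logarithms. We do not prove a matching upper bound for this summary.

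\section{Conclusion}\label{sec:conc}

For five or more inputs on a cube and bounded marginal products, we have found the minimax exponent for the best increasing and concave approximation, for all $\beta\in(0,2]$ and $s\in[0,2]$. Smoothing improves polynomially on the general bound $n^{-2/d}$ throughout this range. Whether it recovers the rate of a correctly specified model depends on the input density as well as on the regression function.

Some questions remain. The logarithmic factors in our bounds differ, and the upper bound does not cover $L=\infty$. The estimator uses $\beta$, $s$ and $M$. The calibration problem (\ref{eq:calib}) is convex, but we have not shown that it can be solved efficiently. We also make no claim that SCKLS with a single bandwidth attains $r_n$.

\appendix
\section{Technical proofs}\label{app}

\subsection{Summary of the proof strategy}

\begin{enumerate}
\item A projection onto $G$ is ruled wherever its residual keeps one sign (Lemma~\ref{lem:ruled}). Ruled functions have the entropy of concave functions of $d-1$ variables (Lemma~\ref{lem:entropy}). Below the resolution of the kernel, they respond to noise only through its integrals along segments (Lemma~\ref{lem:line}).
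\item For Theorem~\ref{thm:upper}, we split $S$ into cubes on which the residual either keeps one sign or is small, and add the local bounds.
\item For Theorems~\ref{thm:lower} and~\ref{thm:avg}, we add many small perturbations, each of which penalizes or rewards curvature. Under one prior all of them penalize, and the projection does not move. Under another prior most of them reward, and it does. The priors have matching moments, so the data cannot separate them.
\end{enumerate}

We write $\lesssim$ and $\asymp$ for relations that hold up to constants. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to Lebesgue measure. The supremum norm on $D$ is $\|\cdot\|_D$. We use two standard results.
\begin{itemize}
\item (Bronshtein, 1976.) The concave, $1$-Lipschitz functions on $[0,1]^k$ bounded by one have a supremum norm $\varepsilon$-net of log-cardinality at most $C_k\varepsilon^{-k/2}$, for $0<\varepsilon\le1$.
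\item (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10.) If $E|Z|^k\le k!\,vB^{k-2}/2$ for all $k\ge2$, the mean of $n$ independent copies of $Z$ is within $\sqrt{2vt/n}+Bt/n$ of $EZ$ with probability at least $1-2e^{-t}$.
\end{itemize}

\subsection{Some geometric lemmas}

For a concave function $g$ and a dyadic cube $D$, let $A_D\ge g$ be an affine function that supports $g$ at $x_D$. Put $\omega_D=\|g-A_D\|_{4D}$.

\begin{lemma}\label{lem:osc}
Let $g$ be concave and $B$-Lipschitz on $\R^d$. Summing over the cubes of side $\tau$, we have $\tau^d\sum_D\omega_D\lesssim B\tau^2$. Consequently $\|g-\Pi_\tau g\|_1\lesssim B\tau^2$.
\end{lemma}

\begin{proof}
Let $t=2d\tau$. The cube $4D$ lies in the convex hull of the points $x_D\pm te_k$, and $A_D-g$ is convex and nonnegative. Hence
\[
\omega_D\le\sum_{k=1}^d\{2g(x_D)-g(x_D+te_k)-g(x_D-te_k)\}.
\]
Sum the $k$th term along a row of cubes in direction $e_k$. The sum telescopes to at most $4d$ differences, each of size at most $Bt$. There are $\tau^{1-d}$ rows, which gives the first claim. The second follows because, on each cube, $\Pi_\tau$ reproduces affine functions and is bounded in supremum norm.
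\end{proof}

\begin{lemma}\label{lem:ruled}
Let $F$ and $q>0$ be bounded measurable functions on $S$, and let $g$ minimize $\int_S(F-g)^2q$ over $G$. Suppose that for some $\eta>0$ either $F-g\le-\eta$ on all of $3D\cap S$, or $F-g\ge\eta$ on all of $3D\cap S$. Then $g$ is ruled on $D$.
\end{lemma}

\begin{proof}
Fix $x\in D$. It suffices to find an affine $A\ge g$ that touches $g$ at $x$ and at a point of $\partial(3D)$. Every supporting affine function of $g$ belongs to $G$.

Suppose first that $F-g\le-\eta$, and let $A$ support $g$ at $x$. If $A$ does not touch $g$ on $\partial(3D)$, then $A-g\ge\delta$ there for some $\delta\in(0,\eta]$. By convexity of $A-g$, this also holds outside $3D$. The function $\min(g,A-\delta)\in G$ equals $g$ outside $3D$, lies between $F$ and $g$ on $3D\cap S$, and is below $g$ near $x$. It has a smaller criterion than $g$, a contradiction.

Suppose next that $F-g\ge\eta$. Let $g_1\in G$ be the infimum of the affine functions that support $g$ at points outside the interior of $3D$. Then $g_1\ge g$, with equality at those points. A small step from $g$ toward $g_1$ lowers the criterion unless $g_1=g$ on $S$. So there are affine functions $A_i$, supporting $g$ at points $z_i$ outside the interior of $3D$, with $A_i(x)\to g(x)$. On $[x,z_i]$ the convex function $A_i-g$ is at most $A_i(x)-g(x)$, and this segment meets $\partial(3D)$. A subsequential limit of the $A_i$ is the required $A$.
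\end{proof}

\begin{lemma}\label{lem:entropy}
For $0<\varepsilon\le1$, the class $V_D$ contains an $\varepsilon$-net for $\|\cdot\|_D$ of log-cardinality $\lesssim\varepsilon^{-(d-1)/2}$.
\end{lemma}

\begin{proof}
Rescale so that $D=[-1,1]^d$. For $x\in D$ and $z\in\partial(3D)$, let $z'=(1-t)x+tz$ be the point of $[x,z]$ on $\partial(2D)$. Since $|z-z'|_\infty\ge1$ and $|z-x|_\infty\le4$, we have $1-t\ge1/4$. For $v\in V_D$,
\[
v(x)=\min_{z\in\partial(3D)}\frac{v(z')-t\,v(z)}{1-t}.
\]
Indeed, each ratio is at least $v(x)$ by concavity, with equality when $v$ is affine on $[x,z]$. Two members of $V_D$ that differ by at most $\varepsilon$ on $\partial(2D)\cup\partial(3D)$ therefore differ by at most $8\varepsilon$ on $D$. These boundaries consist of $4d$ cubes of dimension $d-1$. Apply Bronshtein's bound to each.
\end{proof}

For continuous $\Phi$, let $|\Phi|_{D}^{\rm seg}=\sup_\sigma|\int_\sigma\Phi|$. The supremum is over segments $\sigma\subset D$, and the integral is with respect to length.

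\begin{lemma}\label{lem:line}
Let $D$ have side $\tau$, let $v,v',w\in V_D$, and let $\Phi$ be continuous. Then
\[
\Big|\int_D\Phi\,(v-v')\,w\Big|\lesssim\tau^{d-1}\,|\Phi|_D^{\rm seg}\,\|v-v'\|_D .
\]
\end{lemma}

\begin{proof}
By scaling take $\tau=1$. Each $x\in D$ is joined to $\partial(3D)$ by a segment on which $v$ is affine. A supporting affine function at the midpoint is $1$-Lipschitz and touches $v$ on the whole segment. As $x$ runs through finer and finer finite subsets of $D$, the minimum of these functions converges to $v$ uniformly on $D$. It therefore suffices to prove the bound for $v=\min_iA_i$, where the finitely many affine functions $A_i$ are distinct and $A_i(z_i)=v(z_i)$ for some $z_i\in\partial(3D)$.

The sets $B_i=\{x\in3D:v(x)=A_i(x)\}$ are convex, cover $3D$ and overlap in null sets. Let $\Omega_i$ be the set of unit vectors $u$ such that the ray $z_i+tu$, $t\ge0$, meets $B_i\cap D$. The distance from $z_i$ to $D$ is at least one. So $B_i$ contains the sector $\{z_i+tu:u\in\Omega_i,\ 0\le t\le1\}$. It follows that the surface measures of the $\Omega_i$ sum to at most $d\,3^d$.

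Integrate over $B_i\cap D$ in polar coordinates about $z_i$. Each ray meets this set in a segment, on which $v-v'$ is convex and $w$ is concave. The total variation of a convex or concave function on a segment is at most four times its supremum norm. Hence $t^{d-1}(v-v')w$ has supremum norm and total variation $\lesssim\|v-v'\|_D$ on the segment. Integration by parts bounds its integral against $\Phi$ by a constant times $|\Phi|_D^{\rm seg}\|v-v'\|_D$. Integrate over $\Omega_i$ and sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:local}
Let $d\ge5$ and condition on $\tilde g$. Let $D$ have side $\tau$, and let $b\le\min(\tau,h)$ be dyadic with $n\tau b^{d-1}\gtrsim\log n$. With probability at least $1-n^{-3}$,
\[
\sup_{f\in\mathcal F_D}|\ip{\hat p_b-p}{f}|\lesssim\tau^d\kappa(\tau,b).
\]
\end{lemma}

\begin{proof}
Write $f=vw\mathbf 1_D$, $\xi=\hat p_b-\Pi_bp$ and $\varepsilon=(b/\tau)^2=2^{-J}$. Note that $b^{1-d}\lesssim n$, so $J\lesssim\log n$.

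\emph{Bias.} Extend $v$ to a concave $(1/\tau)$-Lipschitz function on $\R^d$. After rescaling, Lemma~\ref{lem:osc} gives a bounded function $v_b$, affine on each cube of side $b$, with $\int_D|v-v_b|\lesssim\tau^d\varepsilon$. Define $w_b$ likewise. If $w=\gamma_D$, take $w_b=w$, which is possible because $b\le h$. The function $v_bw_b\mathbf 1_D$ is orthogonal to $p-\Pi_bp$, and $\|p-\Pi_bp\|_S\lesssim b^s$. Hence $|\ip{p-\Pi_bp}{f}|\lesssim\tau^d\varepsilon b^s$.

\emph{Noise above resolution $\varepsilon$.} For $0\le i\le J$, let $v_i,w_i$ approximate $v,w$ in the $2^{-i}$-net of Lemma~\ref{lem:entropy}, with $w_i=w$ if $w=\gamma_D$. Put $f_i=v_iw_i\mathbf 1_D$ and $f_{-1}=0$. There are at most $\exp(C2^{i(d-1)/2})$ possible increments $f_i-f_{i-1}$. The quantity $\ip{\xi}{f_i-f_{i-1}}$ is the centered sample mean of $\Pi_b(f_i-f_{i-1})$, a function supported in $D$ and of size $\lesssim2^{-i}$.

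Apply Bernstein's inequality with $t$ a large multiple of $2^{i(d-1)/2}+\log n$. Since $t\lesssim(\tau/b)^{d-1}+\log n\lesssim n\tau^d$, the square root term dominates. A union bound gives, for all $f$ at once and outside an event of probability $n^{-4}$,
\[
|\ip{\xi}{f_J}|\lesssim\sqrt{\frac{\tau^d}{n}}\sum_{i=0}^J2^{-i}\big(2^{i(d-1)/4}+\sqrt{\log n}\big)
\lesssim\sqrt{\frac{\tau^d}{n}}\Big(\frac{\tau}{b}\Big)^{\frac{d-5}2}\log n
=\frac{\tau^d\varepsilon\log n}{\sqrt{n\tau b^{d-1}}}.
\]

\emph{Noise below resolution $\varepsilon$.} Let $\chi(x)$ be the smaller of $1$ and $n^4$ times the distance from $x$ to the faces of the cubes of side $b$. Since $|\xi|\lesssim b^{-d}$, we have $\int_D|\xi|(1-\chi)\lesssim\tau^db^{-d-1}n^{-4}\lesssim\tau^d/n$. As $|f-f_J|\le2\varepsilon$, we may replace $\xi$ by $\chi\xi$ in $\ip{\xi}{f-f_J}$.

Let $\Phi$ be $\chi\xi$ or $\chi\xi\gamma_D$. A segment $\sigma\subset D$ meets $O(\tau/b)$ cubes of side $b$. So $\int_\sigma\Phi$ is the centered sample mean of a function of size $\lesssim b^{1-d}$ whose support has volume $\lesssim\tau b^{d-1}$. The function $\Phi$ is Lipschitz on $D$ with a constant bounded by a fixed power of $n$. It is therefore enough to consider segments with endpoints on a grid of polynomial size. Bernstein's inequality and a union bound give, outside an event of probability $n^{-4}$,
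\[
|\Phi|_D^{\rm seg}\lesssim\tau\sqrt{\frac{\log n}{n\tau b^{d-1}}}.
\]
On $D$ we have $f-f_J=(v-v_J)w+(w-w_J)v_J$. If $w\in V_D$, apply Lemma~\ref{lem:line} to both terms with $\Phi=\chi\xi$. If $w=\gamma_D$, the second term vanishes, and we apply the lemma with $\Phi=\chi\xi\gamma_D$ and the multiplier $1\in V_D$. In both cases
\[
|\ip{\chi\xi}{f-f_J}|\lesssim\tau^d\varepsilon\sqrt{\log n/(n\tau b^{d-1})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The class $G$ is closed under adding constants, so the residuals of $\hat g$ and $g^*$ have weighted mean zero. Both functions are Lipschitz, and hence both are bounded on $S$ by a constant. Events of probability $O(1/n)$ may therefore be discarded. We do so below without further comment.

\emph{1. The local linear fit and its correction.} We have $\log n/(nh^d)\asymp h^{2\beta}\to0$. Rescale each cube of side $h$ to unit size. By Bernstein's inequality and a union bound, the local Gram matrices divided by $nh^d$ have eigenvalues bounded above and away from zero. The corresponding normalized sums of errors are $O(h^\beta)$. On each cube, $g_0$ is within $O(h^\beta)$ of an affine function. Hence $\|\tilde g-g_0\|_S\lesssim h^\beta$.

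Condition on $\tilde g$, and put $\Gamma=(g_0-\tilde g)p$. Then $\zeta=\hat\Gamma-\Pi_h\Gamma$ has mean zero. Bernstein's inequality for the polynomial coefficients gives
\[
\|\Pi_\tau\zeta\|_S\lesssim\sqrt{\log n/(n\tau^d)},\qquad h\le\tau\le1 .
\]
In particular $\|\hat\Gamma\|_S\lesssim h^\beta$. So the truncation in $\bar g$ is inactive, and $\|\bar g-g_0\|_S\le C_0h^\beta$ for a constant $C_0$. For $u=\hat g-g^*$,
\[
\ip{\hat\Gamma-\Gamma}{u}=-\ip{\Gamma}{u-\Pi_hu}+\ip{\Pi_1\zeta}{u}+\sum_{h<\tau\le1}\ip{(\Pi_{\tau/2}-\Pi_\tau)\zeta}{u-\Pi_\tau u}.
\]
Lemma~\ref{lem:osc} and $d\ge5$ now yield
\[
|\ip{\hat\Gamma-\Gamma}{u}|\lesssim h^{2+\beta}+\sum_{h\le\tau\le1}\tau^2\sqrt{\log n/(n\tau^d)}\lesssim h^{2+\beta}.
\]
Put $e=\hat p-p$ and $\Lambda_g=g^2-2\tilde gg$. Up to additive constants, $\mathcal L(g)$ equals $\ip{p}{\Lambda_g}-2\ip{\Gamma}{g}$, and the criterion of $\hat g$ equals $\ip{\hat p}{\Lambda_g}-2\ip{\hat\Gamma}{g}$. Therefore
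\begin{equation}\label{eq:basic}
\mathcal L(\hat g)-\mathcal L(g^*)\le|\ip{e}{\Lambda_{\hat g}}|+|\ip{e}{\Lambda_{g^*}}|+Ch^{2+\beta}.
\end{equation}

\emph{2. The error of the weights.} For plain weights, redefine $\tau_1=b$ and $b_\tau=b$. For both kinds of weights, write $\kappa_\tau=\kappa(\tau,b_\tau)$ and note that $b_{\tau_1}=\tau_1$. We claim that
\begin{equation}\label{eq:weights}
\sup_{f\in\mathcal F_D}|\ip ef|\lesssim\tau^d\kappa_\tau\ \text{ for all $D$ of side }\tau\ge\tau_1,\qquad \|e\|_S\lesssim\kappa_{\tau_1}.
\end{equation}
There are $O(n)$ such cubes.

For plain weights, $s>1/2$ implies $nb^d/\log n\to\infty$. Bernstein's inequality gives $\|\hat p_b-p\|_S\lesssim b^s+\sqrt{\log n/(nb^d)}\to0$. So $\hat p=\hat p_b$, and (\ref{eq:weights}) follows from this bound and Lemma~\ref{lem:local}.

For calibrated weights, put $b_\tau^\circ=(\log n/(n\tau))^{1/(2s+d-1)}$. The definition of $\tau_1$ gives $\min(h,b_\tau^\circ)\lesssim\tau$, so $b_\tau\asymp\min(h,b_\tau^\circ)$. In either case $n\tau b_\tau^{d-1}\gtrsim\log n$. By Lemma~\ref{lem:local}, the criterion (\ref{eq:calib}) is $O(1)$ at $p$, and hence at $\hat p$. This proves the first claim. On a cube $D$ of side $\tau_1$, write $e=A+O(\tau_1^s)$ with $A$ affine. Testing $e$ against a multiple of $A$ gives
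\[
\tau_1^d\|A\|_D^2\lesssim\int_DA^2\lesssim\tau_1^d(\kappa_{\tau_1}+\tau_1^s)\|A\|_D .
\]
Since $\tau_1^s\le\kappa_{\tau_1}$, the second claim follows.

\emph{3. A partition adapted to the residual.} Let $g$ be $\hat g$ or $g^*$. Call a cube $D$ \emph{pure} if $|g_0-g|>2C_0h^\beta$ on $3D\cap S$, and \emph{mixed} otherwise. For a pure cube, the continuous function $g_0-g$ keeps one sign on $3D\cap S$. Lemma~\ref{lem:ruled}, with $F=\bar g$ or $F=g_0$, shows that $g$ is ruled on $D$.

Start from $S$ and split every mixed cube of side greater than $\tau_1$ into its $2^d$ children. The leaves of this tree partition $S$. Each leaf is pure or has side $\tau_1$. Put $\alpha=\min(\beta,1)$ and $a_\tau=\tau^\alpha+h^\beta$. Every cube $D\ne S$ of the tree has a mixed parent $D'$, and $g_0-g$ is H\"older of order $\alpha$. So every cube $D$ of the tree, of side $\tau$, satisfies
\begin{equation}\label{eq:small}
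|g(x_D)-\tilde g(x_D)|+\|\tilde g-\tilde g(x_D)\|_D\lesssim a_\tau .
\end{equation}
On $S$ we have the identity
\[
\Lambda_g=\Lambda_{A_S}+\sum_{D\ne S}(\Lambda_{A_D}-\Lambda_{A_{D'}})\mathbf 1_D+\sum_{\text{leaves }D}(\Lambda_g-\Lambda_{A_D})\mathbf 1_D .
\]
Each summand has the form
\[
\Lambda_B-\Lambda_A=(B-A)\big[\{A+B-2\tilde g(x_D)\}-2\{\tilde g-\tilde g(x_D)\}\big],
\]
where $A$ is affine and $B$ is concave. On $4D$ the factor $B-A$ is bounded by $\omega$, where $\omega=\omega_D+\omega_{D'}$ in the first sum and $\omega=\omega_D$ in the second. By concavity it is $(4\omega/\tau)$-Lipschitz on $3D$.

Except for the terms of the second sum at mixed leaves, $B$ is ruled on $D$. Then $B-A\in4\omega V_D$. By (\ref{eq:small}) and $\tau\le a_\tau$, the first expression in braces lies in $Ca_\tau V_D$, and the second is $O(a_\tau)$ times $\gamma_D$. By (\ref{eq:weights}), the inner product of the summand with $e$ is $\lesssim\omega a_\tau\tau^d\kappa_\tau$ in absolute value. At a mixed leaf, the bound on $\|e\|_S$ gives the same estimate. The same argument bounds the contribution of $\Lambda_{A_S}=A_S(A_S-2\tilde g)$ by $C\kappa_1$. Summing with Lemma~\ref{lem:osc},
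\begin{equation}\label{eq:levels}
|\ip{e}{\Lambda_g}|\lesssim\sum_{\tau_1\le\tau\le1}a_\tau\tau^2\kappa_\tau
=\sum_{\tau_1\le\tau\le1}a_\tau\Big\{b_\tau^{2+s}+\frac{b_\tau^2\log n}{(n\tau b_\tau^{d-1})^{1/2}}\Big\}.
\end{equation}

\emph{4. Summing over scales.} Let $\nu=(2+s)/(2s+d-1)$. Since $d\ge5$, we have $2/(d-1)\le\nu\le1/2$. Put $\bar r=h^{2+\beta}+(\log n/n)^\nu$, so that $\bar r\le r_n\sqrt{\log n}$. We show that each term of (\ref{eq:levels}) is $\lesssim\bar r\sqrt{\log n}$.

Consider calibrated weights. The fraction in (\ref{eq:levels}) is $\lesssim h^{2+\beta}\sqrt{\log n}$ if $h\le b_\tau^\circ$, because $\tau\ge b_\tau\asymp h$. Otherwise it is $\lesssim b_\tau^{2+s}\sqrt{\log n}$. Also $h^\beta b_\tau^{2+s}\le h^{2+\beta}$. It remains to bound $\tau^\alpha b_\tau^{2+s}$, which is at most $\tau^{\alpha-\nu}(\log n/n)^\nu$. This suffices if $\alpha\ge\nu$. If $\alpha<\nu$, then $\alpha=\beta$. For $\tau\le h$ the term is at most $h^{\beta+2}$. For $\tau>h$ it is at most
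\[
h^{\beta-\nu}(\log n/n)^\nu\asymp h^{\beta+\nu(2\beta+d-1)}\le h^{\beta+2}.
\]

For plain weights, $\alpha\ge1/2$ and $\tau\ge b$. Each term is then at most a constant times
\[
b^{2+s}+\frac{b^2\log n}{(nb^{d-1})^{1/2}}+\frac{h^{2+\beta}\log n}{(nb^d)^{1/2}}\lesssim\bar r\sqrt{\log n}.
\]

There are $O(\log n)$ scales. Inserting (\ref{eq:levels}) in (\ref{eq:basic}) completes the proof.
\end{proof}

\subsection{Two priors that the data cannot separate}

\begin{lemma}\label{lem:moments}
Let $m\ge1$ and $a=1/(4m^2)$. There are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $\{-a\}\cup[0,1]$ with the same first $m$ moments and with $\pi_1(\{-a\})\ge2/3$.
\end{lemma}

\begin{proof}
Let $t_0,\ldots,t_m$ be the extremal points in $[0,1]$ of the Chebyshev polynomial $T_m(1-2t)$. Lagrange interpolation gives coefficients $l_i$ with $P(-a)=\sum_il_iP(t_i)$ for all polynomials $P$ of degree at most $m$. They sum to one and alternate in sign. Hence
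\[
\sum_i|l_i|=T_m(1+2a)\le\cosh(2m\sqrt a)<2,
\]
and $Z=\sum_il_i^+<3/2$. Let $\pi_0$ put mass $l_i^+/Z$ at $t_i$. Let $\pi_1$ put mass $l_i^-/Z$ at $t_i$ and mass $1/Z$ at $-a$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $B_i\subset S$, $i\in I$, be disjoint sets of common volume $v$, with $nv\gtrsim\log n$. Let $\phi_i$ be supported in $B_i$, with $|\phi_i|\le\eta\le1/4$ and $nv\eta^2\lesssim\log n$. Take independent standard normal errors and one of the following families, indexed by $\theta\in[-1,1]^I$:
\begin{enumerate}[(a)]
\item $p=1$ and $g_0=g_\circ+\sum_i\theta_i\phi_i$, with $g_\circ$ fixed;
\item $g_0$ is fixed and $p=p_\circ+\sum_i\theta_i\phi_i$, where $p_\circ$ is a density with values in $[1/2,2]$ and $\int\phi_i=0$.
\end{enumerate}
Let $m=\lceil C_1\log n\rceil$ with $C_1$ sufficiently large. Draw the $\theta_i$ independently from $\pi_0$, or independently from $\pi_1$. The total variation distance between the two resulting laws of the sample tends to zero.
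\end{lemma}

\begin{proof}
Condition on which observations fall in each $B_i$, and on the observations outside these sets. The law of this information does not depend on $\theta$. With probability tending to one, every $B_i$ contains at most $Cnv$ observations. Under either prior, the data in different sets are conditionally independent.

Suppose that $B_i$ contains $N\le Cnv$ observations. Let $Z_t$ be their likelihood ratio for $\theta_i=t$ against $\theta_i=0$, and let $E_0$ be expectation under the latter. Then
\[
E_0Z_tZ_{t'}=E_0\exp\Big\{tt'\sum_{X_j\in B_i}\phi_i(X_j)^2\Big\}\ \text{ in (a)},\qquad
E_0Z_tZ_{t'}=\big\{1+tt'E_0(\phi_i/p_\circ)^2\big\}^N\ \text{ in (b)}.
\]
Both equal $\sum_kc_k(tt')^k$ with $0\le c_k\le(4N\eta^2)^k/k!$. Therefore
\[
E_0\Big\{\int Z_t\,d(\pi_1-\pi_0)(t)\Big\}^2=\sum_{k>m}c_k\Big\{\int t^k\,d(\pi_1-\pi_0)(t)\Big\}^2\le4\sum_{k>m}\frac{(C\log n)^k}{k!}\le n^{-6}
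\]
when $C_1$ is large. Each set thus contributes at most $n^{-3}$ to the total variation distance, and $|I|\le1/v\lesssim n$.
\end{proof}

We use the lemma as follows. Suppose that the target takes one fixed value under the first prior. Suppose that under the second it is at distance at least $\Delta_n$ from that value, with probability tending to one. An estimator with error below $\Delta_n/2$ would tell the priors apart. Its probabilities of failing to achieve this error therefore sum to at least $1-o(1)$, and the minimax squared error is $\gtrsim\Delta_n^2$. In each application $|I|\to\infty$. So under the second prior, with probability tending to one, at least half of the $\theta_i$ equal $-a$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A flattened quadratic.}
We work on $[0,1]^k$, where $k$ will be $d$ or $d-1$. Fix a smooth convex function $H$ on $[0,\infty)$ with $0\le H'\le1$, equal to $1/8$ on $[0,1/16]$ and to the identity on $[3/16,\infty)$. Mollifying $\max(t,1/8)$ gives one. Let $f_\circ(z)=\sum_iz_i-|z|^2/2$. For a set $\mathcal A$ of centers of dyadic cubes of side $\tau$, define
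\[
f_{\tau,\mathcal A}(z)=f_\circ(z)-\frac12\sum_{o\in\mathcal A}\big\{\tau^2H(|z-o|^2/\tau^2)-|z-o|^2\big\}.
\]
Each summand is supported inside its own cube. There $f_{\tau,\mathcal A}$ is an affine function minus the convex function $\frac12\tau^2H(|z-o|^2/\tau^2)$. So $f_{\tau,\mathcal A}$ is smooth and concave. Its second derivatives are bounded independently of $\tau$, and it is within $\tau^2/16$ of $f_\circ$. It is affine on the ball of radius $\tau/4$ about each $o\in\mathcal A$. Its gradient in the cube of $o$ is $(1,\ldots,1)$ minus a point of $[o,z]$, and so lies in $[0,1]^k$. A concave function on $S$ with gradients in $[0,1]^d$ extends to a member of $G$, as the infimum of its tangent planes.

\paragraph{The perturbations.}
Take dyadic $\ell<\rho$ with $\rho/\ell\to\infty$. Let $f$ be $f_{\rho,\mathcal A}$, where $\mathcal A$ contains all centers at scale $\rho$. Let $z^{(i)}$, $i\in I$, be the centers of the cubes of side $\ell$ that are contained in the balls of radius $\rho/8$ about the points of $\mathcal A$. Then $|I|\asymp\ell^{-k}$.

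Fix a nonzero $\psi$ that is the square of a smooth function supported in the ball of radius $1/4$ about the origin. Put $\psi_i(z)=\psi((z-z^{(i)})/\ell)$ and, with $\Delta$ the Laplacian,
\[
W=\delta\ell^2\sum_{i\in I}\theta_i\Delta\psi_i,\qquad\lambda=a\delta\ell^2,\qquad\theta_i\in\{-a\}\cup[0,1].
\]
Then $|W|\lesssim\delta$, and $\ip Wf=0$ because $f$ is affine on the support of each $\psi_i$. We record three facts.

\emph{(F1) If all $\theta_i\ge0$, then $\ip W{u-f}\le0$ for every integrable concave $u$.} Indeed, $\mu=-\Delta u$ is a nonnegative measure, and $\ip Wu=-\delta\ell^2\sum_i\theta_i\int\psi_i\,d\mu$.

\emph{(F2) For all $\theta$ and all integrable concave $u$, $\ip W{u-f}\le C\lambda\rho^{-2}\|u-f\|_1$.} For $o\in\mathcal A$, take a smooth $\chi_o\ge0$ that equals one within distance $\rho/8$ of $o$, vanishes beyond distance $\rho/4$, and satisfies $|\Delta\chi_o|\lesssim\rho^{-2}$. Since $\theta_i\ge-a$ and $f$ is affine on the support of $\chi_o$,
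\[
\ip Wu\le C\lambda\sum_o\int\chi_o\,d\mu=-C\lambda\sum_o\int(u-f)\Delta\chi_o\lesssim\lambda\rho^{-2}\|u-f\|_1 .
\]

\emph{(F3) Suppose that at least half of the $\theta_i$ equal $-a$. Let $u_\theta=f_{\ell,\mathcal A'}$ with $\mathcal A'=\{z^{(i)}:\theta_i\ge0\}$. Then $\ip W{u_\theta-f}\ge c_1\lambda$ and $|u_\theta-f|\le\rho^2$.} On the support of $\psi_i$, the Laplacian of $u_\theta$ is $0$ if $\theta_i\ge0$ and $-k$ otherwise. So $\ip W{u_\theta}=k\lambda\sum_{\theta_i=-a}\int\psi_i$. The constant $c_1$ depends only on $k$ and $\psi$.

We choose $\rho=[(c_1\lambda)^{1/4}]_2$.

\paragraph{Separation of the projections.}
If $k=d$, write $x=z$ and $f^\dagger=f$. If $k=d-1$, write $x=(t,z)$ and $f^\dagger(x)=t-1/6+f(z)$. Define $u_\theta^\dagger$ from $u_\theta$ in the same way. We shall construct models in which, for every square integrable concave $u$,
\begin{equation}\label{eq:key}
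\int_S(g_0-f^\dagger)(u-f^\dagger)\,p\le\int_SW(u-f^\dagger),\qquad\text{with equality for }u=u_\theta^\dagger .
\end{equation}
The projection $g^*$ maximizes over $G$ the function
\[
\mathcal J(u)=2\int_S(g_0-f^\dagger)(u-f^\dagger)p-\int_S(u-f^\dagger)^2p .
\]
When $k=d-1$, we apply (F1) and (F2) for each fixed $t$ and integrate. If all $\theta_i\ge0$, then (F1) gives $g^*=f^\dagger$. If at least half equal $-a$, then (F3) and (F2) give
\[
c_1\lambda\le2c_1\lambda-\rho^4\le\mathcal J(u_\theta^\dagger)\le\mathcal J(g^*)\le C\lambda\rho^{-2}\|g^*-f^\dagger\|_1 .
\]
Hence $\|g^*-f^\dagger\|_2\gtrsim\rho^2$. Whenever Lemma~\ref{lem:tv} applies, the minimax risk is therefore at least a constant times
\begin{equation}\label{eq:lb}
\rho^4\asymp\delta\ell^2/(\log n)^2 .
\end{equation}

\paragraph{Part 1.}
Let $\beta<2$. Take $k=d$, $p=1$ and $g_0=f+W$, with
\[
\ell=[(\log n/n)^{1/(2\beta+d)}]_2,\qquad\delta=c\ell^\beta .
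\]
Then $\rho/\ell\to\infty$, and (\ref{eq:key}) holds with equality. The smooth perturbations have disjoint supports, so $g_0\in\mathcal H(\beta)$ for small $c$. Lemma~\ref{lem:tv}(a) applies to the cubes of side $\ell$, because $n\ell^d\delta^2\asymp\log n$. Now (\ref{eq:lb}) gives the claim.

For $\beta=2$, take $\ell=[n^{-1/(d+4)}]_2$ and $g_0=f_\circ+c\ell^2\sum_i\theta_i\psi_i$ with $\theta_i\in\{0,1\}$, summing over all cubes of side $\ell$ in $[1/4,3/4]^d$. For small $c$ we have $g_0\in\mathcal H(2)$ and $g^*=g_0$. Changing one $\theta_i$ changes $g_0$ by a squared distance of order $\ell^{d+4}$, and gives a bounded Kullback--Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) yields a risk $\gtrsim\ell^4$.

\paragraph{Part 2.}
Take $k=d-1$ and $g_0(t,z)=t^2+f_\circ(z)$, which is (\ref{eq:quad}). Let
\[
\ell=[(\log n/n)^{1/(2s+d-1)}]_2,\qquad\delta=c\ell^s .
\]
Since $s<2$, again $\rho/\ell\to\infty$. We have $g_0-f^\dagger=\varphi(t)+U(z)$ with $U=f_\circ-f$. Note that $\int_0^1\varphi=0$, $\int_0^1\varphi^2=1/180$ and $|\varphi|\le1/6$. Define
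\[
p(t,z)=1+V(z)\varphi(t),\qquad V=180(W-U).
\]
For $j\le2$, the derivatives of $U$ of order $j$ are $O(\rho^{2-j})$, and those of $W$ are $O(c\ell^{s-j})$. So for small $c$ we have $|V|\le1$ and $p\in\mathcal P(s)$.

To verify (\ref{eq:key}), fix $z$ and put
\[
Y(t)=\{\varphi(t)+U\}\{1+V\varphi(t)\}-W .
\]
The choice of $V$ gives $\int_0^1Y=0$. As $Y$ is symmetric about $1/2$, it is orthogonal to all affine functions of $t$. It is a strictly increasing function of $\varphi(t)$, because $1+V(2\varphi+U)>0$. So for some $t_0\in(0,1/2)$, it is negative on $(t_0,1-t_0)$ and nonnegative elsewhere. A concave function lies above its chord through $t_0$ and $1-t_0$ on that interval, and below the extended chord elsewhere. Subtracting this line from the concave function $(u-f^\dagger)(\cdot,z)$ shows that
\[
\int_0^1Y(t)\,(u-f^\dagger)(t,z)\,dt\le0 .
\]
Equality holds if $u-f^\dagger$ does not depend on $t$. Integrating over $z$ proves (\ref{eq:key}).

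Lemma~\ref{lem:tv}(b) applies with $p_\circ=1-180U\varphi$ and $\phi_i=180\delta\ell^2\varphi\,\Delta\psi_i$. Here $B_i$ is the product of $[0,1]$ and the $i$th cube, so $v=\ell^{d-1}$ and $nv\delta^2\asymp\log n$. The claim follows from (\ref{eq:lb}).\qed

\subsection{Proof of Theorem~\ref{thm:avg}}

Write $x=(t,z)$, and let $\ell=[(\log n/n)^{1/(d+3)}]_2$. Define $\psi_i(z)$ as above, now for all cubes of side $\ell$ in $[1/4,3/4]^{d-1}$. Take $g_0=g_\theta$, where
\[
g_\theta(t,z)=t/2+f_\circ(z)+c\ell^2\varphi(t)\sum_i\theta_i\psi_i(z).
\]
For small $c$, this function belongs to $\mathcal H(2)$ and its gradient lies in $[0,1]^d$. Put $\theta_i'=\min(\theta_i,0)$. We claim that $g^*=g_{\theta'}$.

First, $g_{\theta'}$ is concave. Since $\psi$ is a square, $\ell|\nabla\psi_i|\lesssim\sqrt{\psi_i}$. Where $\theta_i=-a$, the second derivative in a direction $(\xi,\zeta)\in\R\times\R^{d-1}$ is at most
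\[
-2ac\ell^2\psi_i\xi^2+Cac\ell\sqrt{\psi_i}\,|\xi||\zeta|-(1-Cc)|\zeta|^2 .
\]
This is nonpositive for small $c$. Elsewhere $g_{\theta'}$ equals $t/2+f_\circ(z)$.

Second, the residual $g_\theta-g_{\theta'}$ equals $c\ell^2\varphi(t)\sum_i\theta_i^+\psi_i(z)$. By the chord argument above, applied to $\varphi$, its inner product with any concave function is nonpositive. Its inner product with $g_{\theta'}$ is zero, because $g_{\theta'}$ is affine in $t$ on its support. These two properties characterize the projection, which proves the claim.

It follows that
\[
T(g^*)=\frac{c\ell^2}{180}\sum_i\theta_i'\int\psi_i .
\]
This is zero under the first prior. Under the second it is at most a negative constant times $a\ell^2$, with probability tending to one. Lemma~\ref{lem:tv}(a) applies with $v=\ell^{d-1}$, since $n\ell^{d+3}\asymp\log n$. The minimax squared error is therefore $\gtrsim a^2\ell^4\gtrsim n^{-4/(d+3)}(\log n)^{-4}$.\qed

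\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bal\'azs, G., A. Gy\"orgy and C. Szepesv\'ari (2015). Near-optimal max-affine estimators for convex regression. \emph{Proceedings of AISTATS}.
\item Barber, R. F. and R. J. Samworth (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. \emph{Bernoulli} 27.
\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Annals of Statistics} 46.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17.
\item Caravenna, L. and S. Daneri (2010). The disintegration of the Lebesgue measure on the faces of a convex function. \emph{Journal of Functional Analysis} 258.
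\item Guntuboyina, A. and B. Sen (2015). Global risk bounds and adaptation in univariate convex regression. \emph{Probability Theory and Related Fields} 163.
\item Han, Q. and J. A. Wellner (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
\item Hildreth, C. (1954). Point estimates of ordinates of concave functions. \emph{Journal of the American Statistical Association} 49.
\item Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30.
\item Kuosmanen, T. (2008). Representation theorem for convex nonparametric least squares. \emph{Econometrics Journal} 11.
\item Kur, G., F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Annals of Statistics} 52.
\item Kur, G. and E. Putterman (2022). An efficient minimax optimal estimator for multivariate convex regression. arXiv:2205.03368.
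\item Lachand-Robert, T. and M. A. Peletier (2001). An example of non-convex minimization and an application to Newton's problem of the body of least resistance. \emph{Annales de l'Institut Henri Poincar\'e C} 18.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{Journal of Machine Learning Research} 22.
\item Lim, E. and P. W. Glynn (2012). Consistency of multidimensional convex regression. \emph{Operations Research} 60.
\item Newey, W. K., F. Hsieh and J. M. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica} 72.
\item Rakhlin, A., K. Sridharan and A. B. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23.
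\item Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66.
\item Seijo, E. and B. Sen (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Annals of Statistics} 39.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
\item Yagi, D., Y. Chen, A. L. Johnson and T. Kuosmanen (2016). Shape constrained kernel-weighted least squares: Estimating production functions for Chilean manufacturing industries. arXiv:1604.06003.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13.
\end{list}

\end{document}
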